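# Divergence and Sublinear Rates of the Riemannian Newton Method for the Two-Block Hermitian Multivariate Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real two-block multivariate eigenvalue problem (MEP), the Riemannian Newton method converges locally quadratically to a global maximizer $x^*$ if zero is a simple eigenvalue of $A-\Lambda(x^*)$. We show that the Hermitian analogue fails generically. Assume that zero is simple over $\mathbb C$ and that an explicit constant $K$ is positive. Draw the starting point from a ball about $x^*$. With probability tending to one as the ball shrinks, the exact Newton iterates diverge. For $K<1$, the residual after $k$ steps is $k^{-1/(2K)+o(1)}$. For $K\ge1$, it is at least $k^{-1/2-o(1)}$. For $K>1$, under one more generic condition, it has a positive limit for asymptotically half of the starting points. We also give real $6\times6$ problems for which a start drawn uniformly from the whole feasible set leads to divergence with probability arbitrarily close to one.

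**Key words.** multivariate eigenvalue problem, Riemannian Newton method, Rayleigh quotient iteration, nonisolated solutions, sublinear convergence, lower bound

**AMS subject classifications.** 65F15, 65K05, 65H10, 62H20

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian, and partition $A=[A_{jl}]$ and $x=(x_1,\dots,x_m)$ into blocks of sizes $n_1,\dots,n_m$. The maximal correlation problem is to maximize $x^HAx$ on
$$\mathcal M=\{x\in\mathbb C^n:\ \|x_1\|=\dots=\|x_m\|=1\}.$$
Its stationary points solve the multivariate eigenvalue problem (MEP) [6]
$$\delta x:=Ax-\Lambda(x)x=0,\qquad \Lambda(x)=\operatorname{diag}(\lambda_jI_{n_j}),\quad \lambda_j=\operatorname{Re}x_j^H(Ax)_j .$$
Separating real and imaginary parts gives a real symmetric MEP with block sizes $2n_j$. Everything below is therefore also a statement about real MEPs.

Zhang [12] generalized the Rayleigh quotient iteration (RQI) to the MEP by applying the Riemannian Newton method on $\mathcal M$. In complex notation, one step finds $y$ and real numbers $d_j$ with
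$$(A-\Lambda(x))y=(d_1x_1,\dots,d_mx_m),\qquad \operatorname{Re}x_j^Hy_j=1\quad(j=1,\dots,m),\tag{1.1}$$
and normalizes each block of $y$ to obtain $x_+$; see [12, Theorem 3.1]. We call the step *defined* if (1.1) has a unique solution. For real $A$, [12, Theorem 3.4] gives local quadratic convergence to a global maximizer $x^*$ in two cases:

(a) $A$ is nonnegative and irreducible;

(b) $m=2$ and zero is a simple eigenvalue of $A-\Lambda(x^*)$.

Hermitian problems lie just outside this theorem. Their solutions come in circles $e^{i\varphi}x^*$, and a simple complex eigenvalue is a double real one. For $m=1$ this does no harm. The method is then the Hermitian RQI, whose residual tends to zero cubically, and whose global behavior is well understood [2, 9].

We show that for $m=2$ the method generically fails from nearly all starting points close to the global maximizer. Asymptotically, each step multiplies the iterate by $i$ or by $-i$, and the residual decays sublinearly or not at all. The rate is governed by one constant $K$, with a transition at $K=1$ (Theorem 3.5). A single nonnegative $6\times6$ example then shows that irreducibility cannot be dropped from (a), and that (b) cannot be extended to a double eigenvalue. The failure also occurs from nearly all of $\mathcal M$ for suitable $6\times6$ matrices (Theorem 4.1).

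Several earlier results are related. Batterson and Smillie [3] found open sets of failure for the nonsymmetric RQI. Griewank and Osborne [7] showed that Newton's method at an irregular singularity may converge linearly, diverge, or behave chaotically. Rebjock and Boumal [10] gave a nondegenerate manifold of minimizers near which one Newton step can be arbitrarily long. Cartis, Gould, and Toint [5] constructed functions on which a prescribed Newton trajectory needs about $\epsilon^{-2}$ steps to reach accuracy $\epsilon$. Here the bound $\epsilon^{-2}$ holds for one quadratic form on $S^3\times S^1$, from nearly all starts near its maximizer. The rates are also determined for generic problems in the class.

Section 2 introduces the notation and the constant $K$. Section 3 contains the local analysis, and section 4 treats starting points distributed over all of $\mathcal M$. Examples follow in section 5 and concluding remarks in section 6.

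## 2. Preliminaries

From now on $m=2$. Put $B=B(x)=\Lambda(x)-A$. A solution $x^*$ is a global maximizer if and only if $B(x^*)\succeq0$ [8]. We assume the complex version of (b):
$$B(x^*)\succeq0,\qquad \ker B(x^*)=\mathbb Cx^*.\tag{H}$$
The maximizers then form the circle $\mathcal S=\{e^{i\varphi}x^*\}$, and the kernel of the Riemannian Hessian at $x^*$ is $\mathbb R\,ix^*$. Hence $\operatorname{dist}(x,\mathcal S)\asymp\|\delta x\|$ near $\mathcal S$, where $\asymp$ means equality up to positive constant factors.

For $x\in\mathcal M$, let $e_1=(x_1,0)$, $e_2=(0,x_2)$, and $J=\operatorname{diag}(I_{n_1},-I_{n_2})$. Let $Q$ be the orthogonal projector onto the complex subspace $\mathcal H=\{e_1,e_2\}^\perp$. Define
$$L=QB|_{\mathcal H},\quad q=QBe_1,\quad h=Q\,\delta x,\quad \kappa=e_1^HBe_1,\quad \omega=\operatorname{Im}e_1^HAe_2 .$$
Since $\operatorname{Re}e_j^HBx=0$, we have
$$e_1^HBe_2=-\kappa-i\omega,\qquad QBe_2=-q-h,\qquad \delta x=h+i\omega(e_1-e_2).\tag{2.1}$$

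Under (H), $B$ is positive definite on $\mathbb Ce_1\oplus\mathcal H$ for $x$ near $\mathcal S$. There,
$$L\succ0,\qquad \gamma:=(\kappa-q^HL^{-1}q)^{-1}>0.\tag{2.2}$$
Wherever (2.2) holds, we give $\mathcal H$ the inner product $\langle v,v'\rangle=\gamma\,v^HL^{-1}v'$, with norm $|\cdot|$. The Euclidean norm is still $\|\cdot\|$. Set
$$\nu=|q|^2,\qquad W=|h|^2,\qquad P+i\Phi=\langle q,h\rangle-i\gamma\omega\quad(P,\Phi\in\mathbb R).$$
All these scalars are invariant under $x\mapsto e^{i\varphi}x$. Near $\mathcal S$ we have $\|\delta x\|\asymp|h|+|\Phi|$.

The constants in our results are evaluated at $x^*$:
$$K=\nu(x^*),\qquad \gamma_*=\gamma(x^*),\qquad c=\frac{1+K}{K}\,(L^{-1}q)^HJ(L^{-1}q)\quad(\text{for }K>0).$$
Note that $K=0$ exactly when $x_j^*$ is an eigenvector of $A_{jj}$ for both $j$.

**Proposition 2.1.** *Let $n\ge3$. The Hermitian matrices whose global maximizers satisfy (H), $K>0$, and $c\ne0$ form an open dense set.*

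*Proof.* Take any $A$ and a global maximizer $x^*$. Subtracting a small positive multiple of $I-x^*x^{*H}/2$ from $A$ gives (H). Next subtract $(e_1-e_2)v^H+v(e_1-e_2)^H$, with $v\in\mathcal H$ small. This preserves $x^*$, $L$, and (H), and replaces $q$ by $q+v$. Since $J$ is a nonzero form on $\mathcal H$, a suitable $v$ gives $K>0$ and $c\neq0$.

For openness, note that the maximizers of nearby matrices lie near $\mathcal S$. Their matrices $B$ therefore have $n-1$ positive eigenvalues, and $K$ and $c$ change continuously. ∎

## 3. The Newton method near a global maximizer

### 3.1. A closed form for the step

**Lemma 3.1.** *Suppose that (2.2) holds and $h\ne0$. Then the step is defined. With*
$$\theta=-\frac{P\Phi}{P^2+W},\quad \mu=\frac{W}{P^2+W},\quad t=\frac{i\mu\Phi}{1+i\theta},\quad \sigma=L^{-1}(h+tq),$$
*the solution of (1.1) is $y=(1+i\theta)\tilde y$, where $\tilde y=(1-t)e_1+e_2+\sigma$. Moreover, $B\tilde y=se_1+s'e_2$ with*
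$$\gamma s=P+i\Phi-t=\frac{P-\theta\Phi}{1+i\theta},\qquad \gamma(s+s')=-W-t(P-i\Phi).\tag{3.1}$$

*Proof.* Every $y$ with $\operatorname{Re}e_2^Hy=1$ can be written uniquely as $(1+i\theta)((1-t)e_1+e_2+\sigma)$ with $\theta\in\mathbb R$, $t\in\mathbb C$, and $\sigma\in\mathcal H$. By (2.1), the condition $QBy=0$ reads $L\sigma=h+tq$. Given this,
$$s=e_1^HB\tilde y=-t\kappa-i\omega+q^H\sigma=(P+i\Phi-t)/\gamma,$$
$$s+s'=-(\delta x)^H\tilde y=-h^H\sigma-i\omega t=-\big(W+t(P-i\Phi)\big)/\gamma .$$
The condition $\operatorname{Re}e_1^Hy=1$ says that $(1+i\theta)t=i\tau$ for some real $\tau$. It remains to require that $(1+i\theta)s$ and $(1+i\theta)(s+s')$ be real. These two conditions are $\tau=\Phi+\theta P$ and $\theta W+\tau P=0$. Their unique solution is the stated $\theta$, with $\tau=\mu\Phi$. ∎

Write $\sigma=\sigma_1+\sigma_2$ according to the blocks. The blocks of $\tilde y$ have norms $R_1,R_2$, where
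$$R_1^2=\frac{1+(\theta-\mu\Phi)^2}{1+\theta^2}+\|\sigma_1\|^2,\qquad R_2^2=1+\|\sigma_2\|^2.\tag{3.2}$$
Let $\tilde x$ be the blockwise normalization of $\tilde y$. Then
$$x_+=e^{i\arctan\theta}\,\tilde x.\tag{3.3}$$
A subscript $+$ on any other quantity denotes its value at $\tilde x$. For the scalars, this is also the value at $x_+$.

Since $B_+-B$ is scalar on each block, (2.1) gives
$$Q_+B\tilde y=Q_+B_+\tilde y=R_1q_+-R_2(q_++h_+).$$
Also, $Q_+$ annihilates $(1-t)e_1+\sigma_1$ and $e_2+\sigma_2$. Therefore
$$h_+=\rho\,q_++g,\qquad \rho=\frac{R_1}{R_2}-1,\qquad g=\frac1{R_2}Q_+\Big(\frac{s\,\sigma_1}{1-t}+s'\sigma_2\Big).\tag{3.4}$$
Taking imaginary parts in $((1-t)e_1+\sigma_1)^HB\tilde y=s(1-\bar t)$ gives
$$\gamma R_1R_2\,\omega_+=\frac{(P-\theta\Phi)(\theta-\mu\Phi)}{1+\theta^2}.\tag{3.5}$$

### 3.2. Estimates for one step

For the rest of section 3, assume (H) and $K>0$. Put
$$\mu_*=\frac1{1+K},\qquad a=1-\mu_*.$$
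When $P\ne0$, define
$$p=W/P,\qquad f=h-pq,\qquad u=1/(1+\theta^2).$$
Then $|f|^2=p^2\nu-W$, and the formulas above become
$$\mu=\frac1{1+\nu-|f|^2/p^2},\quad \theta=-\frac{\mu\Phi}{p},\quad t=-\frac{i\theta p}{1+i\theta},\quad \sigma=L^{-1}\Big(f+\frac{pq}{1+i\theta}\Big),\tag{3.6}$$
$$R_1^2=(1+p)^2-u(2p+p^2)+\|\sigma_1\|^2,\qquad \gamma R_1R_2\,\omega_+=-\Phi(1+p)(1-\mu u).\tag{3.7}$$
Note also that $\Phi=-\gamma\omega+\operatorname{Im}\langle q,f\rangle$ and $(1+\nu)^{-1}\le\mu<1$.

**Lemma 3.2.** *Fix $\vartheta>0$. Let $x$ be sufficiently close to $\mathcal S$, with $P\ne0$ and $|\theta|\ge\vartheta$, and put $\varepsilon=|\Phi|$. Then $\|\delta x\|\asymp\varepsilon$, $|p|\asymp\varepsilon\sqrt u$, $\|h\|+\|\tilde x-x\|=O(|p|)$, $P_+\neq0$, and*
$$\begin{aligned}
p_+&=p(1-u)(1+O(\varepsilon)),& |f_+|&=O(\varepsilon|f|+p^2),\\
\gamma\omega_+&=-\Phi(1-\mu u)(1+O(\varepsilon u)),\quad& \theta_+&=\frac{\mu_*}{\mu}\Big(\theta+\frac{1-\mu}{\theta}\Big)(1+O(\varepsilon)).
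\end{aligned}\tag{3.8}$$
*If in addition $|f|\le C_0p^2$, then $\Phi=-\gamma\omega(1+O(\varepsilon u))$, $\mu=\mu_*+O(\varepsilon)$, and*
$$\begin{aligned}
\omega_+/\omega&=1-\mu_*u+O(\varepsilon u),\\
\theta_+&=(\theta+a/\theta)(1+O(\varepsilon)),\\
p_+/p&=1-u-cp+O\big((\varepsilon+\sqrt u)|p|\big).
\end{aligned}\tag{3.9}$$
*The constants and the required closeness depend only on $A$ and $\vartheta$, and in the second part also on $C_0$.*

*Proof.* We have $u\asymp\theta^{-2}$ and $1-u\asymp1$. By (3.6), $|p|\asymp\varepsilon\sqrt u$. The identity $|f|^2+|h|^2=p^2\nu$ and (3.6) show that $f,h,P,t,\sigma$, and $\tilde x-x$ are all $O(|p|)$. More precisely,
$$\|\sigma\|=O(|f|+|p|\sqrt u).$$
Thus $\|\delta x\|\asymp\varepsilon$, and both $x$ and $\tilde x$ are within $O(\varepsilon)$ of $\mathcal S$.

By (3.1), $s=i\Phi/\gamma+O(|p|)$ and $s'=-s+O(|p|)$. Hence (3.4) gives
$$g=\frac{i\Phi}{\gamma}J\sigma+O(|p|\,\|\sigma\|),\qquad \|g\|=O(\varepsilon|f|+p^2)=O(\varepsilon|p|).\tag{3.10}$$
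By (3.2) and (3.7), both $R_1-1$ and $\rho$ equal $p(1-u)+O(p^2u+|f|^2)$, while $R_2=1+O(p^2u+|f|^2)$. In particular, $|\rho|\asymp|p|$. Substituting $h_+=\rho q_++g$ into the definitions gives $P_+\ne0$ and
$$p_+=\rho+\frac{\operatorname{Re}\langle q_+,g\rangle_+}{\nu_+}+O\Big(\frac{\|g\|^2}{|p|}\Big),\qquad |f_+|=O(\|g\|).\tag{3.11}$$
This proves the first line of (3.8).

Since $(1+p)/(R_1R_2)=1+O(\varepsilon u)$, the formula for $\omega_+$ follows from (3.7). Consequently $\Phi_+=\Phi(1-\mu u)(1+O(\varepsilon))$. Also $\mu_+=\mu_*+O(\varepsilon)$, because $|f_+|=O(\varepsilon|p_+|)$. Substituting into $\theta_+=-\mu_+\Phi_+/p_+$ completes (3.8).

Now let $|f|\le C_0p^2$, so that $|f|=O(\varepsilon^2u)$. The claims about $\Phi$ and $\mu$ follow, and with them the first two lines of (3.9). Since
$$\frac{i\Phi}{1+i\theta}=-\frac p\mu\,(1+O(\sqrt u)),$$
equations (3.6) and (3.10) give
$$g=-\frac{p^2}{\gamma\mu}JL^{-1}q+O\big((\varepsilon+\sqrt u)p^2\big).$$
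Inserting this in (3.11) proves the last line. ∎

### 3.3. Divergence

The recurrence $\theta\mapsto\theta+a/\theta$ in (3.9) drives $|\theta|$ to infinity. To use it, we first find a region that the iterates cannot leave.

**Lemma 3.3.** *For every $\Theta>1$ there are positive constants $\vartheta,C_0,C,d,\bar\omega,\Delta_0$ such that the set*
$$\mathcal T=\{x:\ \operatorname{dist}(x,\mathcal S)\le d,\ \ P\ne0,\ \ |\theta|\ge\vartheta,\ \ |f|\le C_0p^2,\ \ 0<|\omega|\le\bar\omega\}$$
*has the following properties.*

(i) *If $\operatorname{dist}(x,\mathcal S)\le\Delta_0$, $P\ne0$, and $\Theta^{-1}\le|\theta|\le\Theta$, then $x_+\in\mathcal T$.*

(ii) *If $x\in\mathcal T$, then (2.2) holds, $x_+\in\mathcal T$, $C|\omega|\le\mu_*/2$, and*
$$\Big|\frac{\omega_+}{\omega}-1+\mu_*u\Big|\le C|\omega|u,\qquad \Big|\frac{\theta_+}{\theta+a/\theta}-1\Big|\le C|\omega|,\qquad \|h\|+\|\tilde x-x\|\le\frac{C|\omega|}{|\theta|}.$$

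*Proof.* Take $\vartheta=\min\{\mu_*/(2\Theta),\sqrt a\}$. By (3.8),
$$|f_+|/p_+^2\le C_1(1+\varepsilon|f|/p^2)\tag{3.12}$$
for a constant $C_1$. At the points in (i) we have $|p|\asymp\varepsilon$, so the right side of (3.12) is bounded there. Choose $C_0$ larger than this bound and larger than $2C_1$.

Next choose $d$ so small that, on $\mathcal T$, all of Lemma 3.2 applies, $\varepsilon\asymp|\omega|$, and $C_0\varepsilon\le1$. This gives the displayed inequalities for some $C$, and (3.12) gives $|f_+|\le C_0p_+^2$.

For small $\bar\omega$, those inequalities imply $0<|\omega_+|<|\omega|$ and $|\theta_+|\ge\sqrt a$. Moreover, $\operatorname{dist}(x_+,\mathcal S)=O(\bar\omega)\le d$. This proves (ii). Part (i) now follows from (3.8) for small $\Delta_0$. ∎

We write $\theta_k,\omega_k,\dots$ for the values at the $k$th iterate $x^{(k)}$.

**Proposition 3.4.** *Suppose that an orbit enters a set $\mathcal T$ with property (ii). Then $|\omega_k|$ decreases from that step on, $|\theta_k|\to\infty$, and $\|\delta x^{(k)}\|\sim\sqrt2\,|\omega_k|$. For one fixed choice of sign,*
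$$x^{(k+1)}\mp i\,x^{(k)}\to0,\qquad \frac{\|\delta x^{(k+1)}\|}{\|\delta x^{(k)}\|}\to1.\tag{3.13}$$

*Proof.* On $\mathcal T$, the sign of $\theta$ is preserved and $|\omega_+|\le(1-\mu_*u/2)|\omega|$. Let $T\ge1$, and suppose that $C|\omega|\le a/(16T^2)$. If $|\theta|\le2T$, then $|\theta_+|\ge|\theta|+a/(8T)$. If $|\theta|>2T$, then $|\theta_+|\ge T$. Hence, for $x^{(l)}\in\mathcal T$,
$$C|\omega_l|\le\frac{a}{16T^2}\quad\Longrightarrow\quad|\theta_k|\ge T\ \text{ for all }k\ge l+8T^2/a.\tag{3.14}$$
If $\omega_k\to0$, this shows that $|\theta_k|\to\infty$. Otherwise $\sum u_k<\infty$, and again $|\theta_k|\to\infty$. The remaining claims follow from (ii), (3.3), and $\|\delta x\|^2=2\omega^2+\|h\|^2$. ∎

In particular, (3.13) gives $\|x^{(k+1)}-x^{(k)}\|\to2$, so the iterates diverge.

### 3.4. Asymptotics of the residual

**Theorem 3.5.** *Let $m=2$, and assume (H) and $K>0$. Draw $x^{(0)}$ uniformly from the ball of radius $\Delta$ about $x^*$ in $\mathcal M$. With probability tending to one as $\Delta\to0$, all Newton steps are defined, (3.13) holds, and the following statements are true.*

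(i) *If $K<1$, then $\|\delta x^{(k)}\|=k^{-1/(2K)+o(1)}$.*

(ii) *If $K\ge1$, then $\|\delta x^{(k)}\|\ge k^{-1/2-o(1)}$.*

(iii) *If $K>1$ and $c\ne0$, then*
$$\lim_{k\to\infty}\|\delta x^{(k)}\|>0\quad\text{when }cP_0>0,$$
$$\lim_{k\to\infty}\sqrt k\,\|\delta x^{(k)}\|=\frac{(K-1)\sqrt{1+K}}{\gamma_*|c|}\quad\text{when }cP_0<0.$$
*The probability of each of these two cases tends to $1/2$.*

*Proof.* **The starting point.** Write $x^{(0)}=x^*+\Delta\xi+O(\Delta^2)$. In the limit, $\xi$ is uniform in the unit ball of the tangent space. The derivative of $\delta x$ at $x^*$ maps this space onto $\mathcal H\oplus\mathbb R\,i(e_1-e_2)$. Since $q\ne0$, both $P_0/\Delta$ and $\Phi_0/\Delta$ tend to nonzero linear functionals of $\xi$, and $W_0/\Delta^2$ tends to a quadratic form.

Thus $\theta_0$ has a finite nonzero limit for almost every $\xi$, and each sign of $P_0$ has limiting probability $1/2$. It therefore suffices to fix $\Theta$ and to prove the assertions for all starts with $\Theta^{-1}\le|\theta_0|\le\Theta$, once $\Delta$ is small enough.

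**A scalar recurrence.** Lemma 3.3 and Proposition 3.4 give (3.13), as well as $u_k\to0$ and $p_k\to0$. By (3.8), every $p_k$ has the sign of $P_0$. Put
$$\alpha=\varepsilon+\sqrt u,\qquad V=\frac{|p|}{(\mu_*\gamma_*\omega)^2},\qquad \chi=2\mu_*-1=\frac{1-K}{1+K},\qquad b=c\operatorname{sgn}P_0 .$$
For small $\alpha$, Lemma 3.2 gives $u=V|p|(1+O(\alpha))$ and
$$\log\frac{\omega_+}{\omega}=-\mu_*u(1+O(\alpha)),\qquad \log\frac{p_+}{p}=-u-cp+O\big(\alpha(u+|p|)\big).\tag{3.15}$$
Hence
$$\log\frac{V_+}{V}=|p|\Big(\chi V-b+O\big(\alpha(V+1)\big)\Big).\tag{3.16}$$
The constants here do not depend on $\Delta$. We shall use three facts.

* By (3.14), for each $\bar\alpha>0$ there is $k_0$ such that $\alpha_k\le\bar\alpha$ for all $k\ge k_0$ and all small $\Delta$.
* By (3.15), $\omega_k\to0$ if and only if $\sum u_k=\infty$. In that case $\alpha_k\to0$.
* If $\omega_k\not\to0$, then $V_k\to0$.

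**Proof of (i).** Here $\chi>0$. Take $\bar\alpha$ so small that the error term in (3.16) is at most $\chi(V+1)/2$. We have $|p_0|\asymp\varepsilon_0=O(\Delta)$, and each step changes $p$ by a bounded factor. Since $\omega_k=O(\varepsilon_0)$, it follows that $V_{k_0}\ge\text{const}/\Delta$.

For small $\Delta$, induction in (3.16) now gives $\log(V_+/V)\ge\chi V|p|/4$ from step $k_0$ on. So $V_k\not\to0$, which forces $\omega_k\to0$ and $\sum u_k=\infty$. The same inequality then gives $V_k\to\infty$, that is, $p_k=o(u_k)$.

Let $Y=(\mu_*\gamma_*\omega/p)^2$, so that $Y_k\sim1/u_k$. By (3.15), $\log(Y_{k+1}/Y_k)\sim2au_k$, and hence $Y_{k+1}-Y_k\to2a$. Therefore $u_k\sim1/(2ak)$. Summing (3.15) yields
$$\log|\omega_k|\sim-\frac{\mu_*}{2a}\log k=-\frac{\log k}{2K}.$$

**Proof of (ii).** We may assume that $\omega_k\to0$. Fix $0<\ell<1$, and now let $Y=|p|/|\omega|^{1+\ell}$. By (3.15),
$$\log(Y_+/Y)=-\big(1-(1+\ell)\mu_*\big)u-cp+o(u+|p|),$$
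where $(1+\ell)\mu_*<1$. At indices with $Y\ge1$ we have $V\ge\text{const}\cdot|\omega|^{\ell-1}\to\infty$, so $p=o(u)$ there. Thus $Y$ decreases at all sufficiently late such indices. Since also $Y_{k+1}/Y_k\to1$, the sequence $Y_k$ is bounded.

It follows that $u=O(|\omega|^{2\ell})$. By (3.15), $|\omega_k|^{-2\ell}$ has bounded increments, so $|\omega_k|\ge\text{const}\cdot k^{-1/(2\ell)}$. This holds for every $\ell<1$.

**Proof of (iii).** Here $\chi<0$. Take $\bar\alpha$ so small that the error term in (3.16) is at most $(|\chi|V+|b|)/2$.

If $b>0$, then eventually $V-V_+\ge bV|p|/4$. Summing gives $\sum u_k<\infty$, so $\omega_k$ has a nonzero limit.

If $b<0$, then by (3.16) $V$ increases whenever it is small. Thus $V_k\not\to0$, and so $\omega_k\to0$, $\alpha_k\to0$, and $\sum u_k=\infty$. Put $V_*=|c|/|\chi|$. Outside any fixed neighborhood of $V_*$, every late step moves $\log V$ toward $\log V_*$ by at least a constant times $u_k$. The steps of $\log V$ tend to zero, so $V_k\to V_*$.

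Therefore $u_k\sim(V_*\mu_*\gamma_*\omega_k)^2$, and (3.15) gives
$$\omega_{k+1}^{-2}-\omega_k^{-2}\to2\mu_*^3\gamma_*^2V_*^2=\frac{2\gamma_*^2c^2}{(1+K)(K-1)^2}.$$
The stated limit follows from $\|\delta x^{(k)}\|^2\sim2\omega_k^2$. ∎

In the first case of (iii), the accumulation points satisfy $Ax=(\Lambda(x)+i\omega J)x$ with $\omega\ne0$. The method stalls at solutions of the MEP with nonreal multipliers.

## 4. Global behavior

Theorem 3.5 leaves open whether most distant starting points are sent into the small exceptional set near $\mathcal S$. We now show that they need not be. Let
$$A_\beta=\begin{bmatrix}0&\beta&0\\ \beta&0&1\\0&1&0\end{bmatrix},\qquad(n_1,n_2)=(2,1).\tag{4.1}$$
The real form of this problem has the matrix $A_\beta\otimes I_2$ and block sizes $4$ and $2$.

**Theorem 4.1.** *For almost every $x^{(0)}\in\mathcal M$ there is $\beta_0>0$ such that, for $0<\beta<\beta_0$, all Newton steps for $A_\beta$ are defined and (3.13) holds. In particular, for a uniformly distributed start, the probability of (3.13) tends to one as $\beta\to0^+$.*

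*Proof.* **A polynomial radius.** Choose $\varphi\in(0,\pi/4)$ with $\beta\cos2\varphi=\sin\varphi$. Then $x^*=(\sin\varphi,\cos\varphi,1)^T$ is a positive solution, and (H) holds by the Perron–Frobenius theorem. Also $K>0$, since $x_1^*$ is not an eigenvector of $A_{11}$. Denote the circle of maximizers by $\mathcal S_\beta$. Condition (H) holds at $\beta=0$ too. Hence $\operatorname{dist}(x,\mathcal S_\beta)=O(\|\delta x\|)$ near $\mathcal S_0$, uniformly for small $\beta$.

Consider the pairs $(\beta,\Delta_0)\in(0,1)^2$ for which Lemma 3.3(i) and (ii) hold with $\Theta=\beta^{-2}$ and some choice of the other constants. This set is defined by a first-order formula over $\mathbb R$. It is therefore semialgebraic by the Tarski–Seidenberg theorem [4]. By Lemma 3.3, the supremum of the admissible $\Delta_0$ is a positive semialgebraic function of $\beta$. Such a function exceeds some power $\beta^{\ell_0}$ for all small $\beta$ [4, Chapter 2].

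By Proposition 3.4, it suffices to show that for small $\beta$ some iterate satisfies
$$\operatorname{dist}(x,\mathcal S_\beta)\le\beta^{\ell_0},\qquad\beta^2\le|\theta|\le\beta^{-2}.\tag{4.2}$$
We fix $x^{(0)}$ and follow finitely many steps as $\beta\to0$. Constants may depend on $x^{(0)}$ and on the number of steps. Throughout, $\sigma_2=0$ and $R_2=1$.

**The first step.** After a change of phase, $x^{(0)}=(z_1,z_2,1)^T$ with $z_2=\xi+i\zeta$. The matrix $\operatorname{diag}(1,-1,1)$ conjugates $A_\beta$ to $-A_\beta$, which has the same Newton map. Discarding a null set, we may thus assume $\xi>0$ and $z_1\ne0$. At a point of this form,
$$q=-\beta Q(z_2,z_1,0)^T,\qquad h=Q(0,1,0)^T-q,\qquad\omega=-\zeta.\tag{4.3}$$
Up to errors $O(\beta)$, we have $\lambda_1=L=1/\gamma=\xi$, $W=|z_1|^2/\xi^2$, and $\Phi=\zeta/\xi$. So Lemma 3.1 applies. Furthermore,
$$P=\beta\,\xi^{-2}\big(2\xi\operatorname{Re}(\bar z_1z_2)-\operatorname{Re}z_1\big)+O(\beta^2).$$
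By (3.1), $s=\beta s_0+O(\beta^2)$, where
$$s_0=\frac{(1-\xi^2)\big(2\xi\operatorname{Re}(\bar z_1z_2)-\operatorname{Re}z_1\big)}{\xi|z_1|^2}\in\mathbb R.$$
The first block of $B\tilde y=se_1+s'e_2$ reads $(\lambda_1I-A_{11})\tilde y_1=(0,1)^T+sx_1$. Solving and normalizing, we obtain
$$\tilde x=\big(\beta(1+Z),\ 1+i\beta F,\ 1\big)^T+O(\beta^2),\qquad Z=\xi^{-1}-1+s_0z_1,\quad F=s_0\zeta .$$

**The second step.** Assume $Z\neq0$, and put $v=(1,0,0)^T$, $D=\operatorname{Re}Z/|Z|^2$, and $s_1=\operatorname{Re}Z+DF^2$. At the new point, (4.3) and Lemma 3.1 give $L,\gamma,\mu=1+O(\beta)$. Up to errors $O(\beta^2)$, they also give
$$q=-\beta v,\qquad h=\sigma=-\beta Zv,\qquad \Phi=\beta F,\qquad\theta=-\beta DF.$$
Up to errors $O(\beta^3)$,
$$P=\beta^2\operatorname{Re}Z,\qquad s=\beta^2s_1,\qquad \rho=\beta^2\rho_1,\quad\text{where }\rho_1=\tfrac12(|Z|^2+F^2)+DF^2 .$$
Now (3.4) and (3.5) yield
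$$h_+=-\beta^3(\rho_1+s_1Z)v+O(\beta^4),\qquad\omega_+=-\beta^3s_1F(1+D)+O(\beta^4).$$

The numbers $|Z|^2$, $\rho_1+s_1\operatorname{Re}Z$, and $s_1F(1+D)$ are rational functions of the real coordinates of $(z_1,z_2)\in S^3$. They are nonzero whenever $\operatorname{Re}Z>0$ and $F\ne0$, as happens at $z_1=i/2$, $z_2=1/2+i/\sqrt2$. Hence they are nonzero almost everywhere. For almost every start, $x^{(2)}$ is therefore within $O(\beta)$ of $\mathcal S_0$ and satisfies, with $\ell=3$,
$$\|h\|\asymp|\Phi|\asymp\beta^\ell,\qquad|P|\asymp\beta^{\ell+1}.\tag{4.4}$$

**The later steps.** Suppose that $x$ is within $O(\beta)$ of $\mathcal S_0$ and satisfies (4.4) with $\ell\ge3$. Then $\|q\|\asymp\beta$, $|\theta|\asymp\beta$, $\mu\to1$, and $t,\sigma=O(\beta^\ell)$. In particular, $x_+$ is also within $O(\beta)$ of $\mathcal S_0$. Moreover,
$$|P-\theta\Phi|=|P|\Big(1+\frac{\Phi^2}{P^2+W}\Big)\asymp\beta^{\ell+1}.$$
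Equations (3.2), (3.4), and (3.5) give
$$|\rho|\asymp\beta^{\ell+1},\qquad g=O(\beta^{2\ell+1}),\qquad|\omega_+|\asymp\beta^{\ell+2}.$$
So (4.4) holds at $x_+$ with $\ell+2$ in place of $\ell$. After finitely many steps $\ell>\ell_0$, and then (4.2) holds for all small $\beta$.

The last assertion of the theorem follows by dominated convergence. ∎

## 5. Examples and further discussion

All examples have $(n_1,n_2)=(2,1)$, so $J=I$ on $\mathcal H$ and $c>0$. Adding a multiple of $I$ makes each matrix positive definite without changing the Newton iterates.

*Example 1.* The matrix (4.1) with $\beta=1$ is the adjacency matrix of a path. At $x^*=(1/2,\sqrt3/2,1)^T$ we have $\kappa=\sqrt3/2$, $L=3\sqrt3/2$, and $\|q\|=1/2$. Thus $K=1/8$, and the rate in Theorem 3.5 is $k^{-4+o(1)}$.

*Example 2.* Every $K>0$ occurs. Take $x^*=(1,0,1)^T$ and
$$A=-\begin{bmatrix}\kappa&1&-\kappa\\1&1&-1\\-\kappa&-1&\kappa\end{bmatrix},\qquad\kappa=1+\frac1K.$$
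Every decay exponent in $[1/2,\infty)$ is therefore attained by a real $6\times6$ problem.

*Example 3.* Let
$$A=\begin{bmatrix}40&0&3\\0&0&36\\3&36&0\end{bmatrix},\qquad x^*=(3/5,\ 4/5,\ 1)^T.$$
Condition (H) holds by the Perron–Frobenius theorem. We have $\kappa=153/5$, $L=97/5$, and $\|q\|=96/5$, so $K=1024/625>1$. In the limit of small balls about $x^*$, half of the starts stall. The other half need order $\epsilon^{-2}$ steps to reach a residual $\epsilon$.

The real matrix $A\otimes I_2$ of Example 3 is nonnegative, has two irreducible components, and gives a double zero eigenvalue. Neither hypothesis (a) nor hypothesis (b) can therefore be relaxed to cover it, even if one asks only that the residual tend to zero. The example also limits what can be proved under those hypotheses.

**Corollary 5.1.** *Let $A$ be as in Example 3, and let $\tau>0$. There are $\Delta,c_0>0$ with the following property. For every $N$, every real symmetric $6\times6$ matrix sufficiently close to $A\otimes I_2$, with block sizes $4$ and $2$, has $N$ defined Newton steps satisfying*

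(i) *$\|\delta x^{(k)}\|>c_0/\sqrt{k+1}$ for $0\le k\le N$, with probability greater than $1-\tau$;*

(ii) *$\|\delta x^{(k)}\|>c_0$ for $0\le k\le N$, with probability greater than $1/2-\tau$.*

*Here $x^{(0)}$ is uniform in the ball of radius $\Delta$ about the point $x^*$ of Example 3.*

*Proof.* By Theorem 3.5, we can choose $\Delta$, and then $c_0$, so that both statements hold for $A\otimes I_2$ with $N=\infty$. For finite $N$, the nonsingularity of the Newton equations and the strict inequalities are open conditions on the matrix and the starting point. Fatou's lemma completes the proof. ∎

The nearby matrices include entrywise positive ones, which satisfy (a). So even under (a), with bounded data and the fixed tolerance $c_0$, no iteration bound serves substantially more than half of this ball.

The slowness is caused by the method. Under (H), with $A\succ0$, the Horst–Jacobi map [6] has derivative $I-\Lambda^{-1}\Pi B$ on the tangent space at $x^*$, where $\Pi$ is the tangent projector. Its eigenvalues lie in $(0,1]$, and $1$ belongs only to $ix^*$. The map commutes with changes of phase, so its residual decays linearly near $\mathcal S$. On the problems of Theorem 3.5, this power method is thus asymptotically faster than Newton's method. Quadratic convergence returns if Newton's method is applied on the quotient by the phase [1]; see also [11] for a rank-truncated Newton method.

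## 6. Concluding remarks

The phase symmetry of a Hermitian problem is harmless for the classical RQI. For its two-block generalization, the same symmetry generically causes divergence near the global maximizer, with a residual governed by the constant $K$.

The results concern exact Newton steps. They do not cover $K=0$, which includes two-set canonical correlation analysis with identity diagonal blocks. The exceptional set in Theorem 3.5 has density zero at $x^*$, but we have not proved that it has measure zero. The corresponding rates for three or more coupled blocks are not determined here.
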